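\documentclass[prl,aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Sharp Bound on the Anisotropy of Large Norm-Dependent Random Matrix Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Muttalib and Klauder determined the unitary ensembles whose characteristic function depends only on $\tr T^2$, for all matrix sizes $N$. We find how far $\tr T^2$ can be deformed. Suppose that, for all $N$, the characteristic function is a fixed nonconstant function of some positive, homogeneous, invariant quantity $\nu(T)$. We prove that $\nu(T)/\sqrt{\tr T^2}$ then varies over traceless $T$ by a factor less than $e^{\gamma/2}=1.3345\ldots$, where $\gamma$ is Euler's constant, and that every factor in $[1,e^{\gamma/2})$ occurs. Neither moments nor convexity are assumed. The same constant is the large $N$ limit of the best bound for ensembles given at a single size. We also find the optimal constants for orthogonal and symplectic symmetry, and for ensembles with finite moments of all orders below a given $p\le1$. The main tool is a sharp two-sided Khinchin inequality for centered Gaussian quadratic forms, valid for exponents $0\le p\le1$.
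\end{abstract}

\maketitle

A Random Matrix Ensemble (RME) is usually specified by the probability density of a self-adjoint $N\times N$ matrix $X$ \cite{Mehta}. When one formula is to serve for every $N$, the characteristic function $C(T)=\E\,e^{i\tr(TX)}$ is more convenient, since passing to a submatrix of $X$ amounts to padding $T$ with zeros. Muttalib and Klauder \cite{MK} showed that if $C$ depends only on $\|T\|_2^2=\tr T^2$, for all $N$, then
\begin{equation}\label{MK}
C(T)=\int_0^\infty e^{-b\|T\|_2^2}\,dm(b)
\end{equation}
for a probability measure $m$. This is the matrix form of Schoenberg's theorem \cite{Sch}. In these ensembles all the observables $\tr(TX)$ have the same distribution apart from its width, and the width is $\|T\|_2$.

Invariance under a change of basis does not force this formula for the width. Any homogeneous symmetric function of the eigenvalues of $T$ is a candidate, and one would like to know how much freedom is gained by allowing them all. For random vectors, the question of which widths occur is Eaton's problem \cite{Eaton,Mis}. Koldobsky \cite{Kol} proved the general necessary condition that the width embeds in $L_0$. For matrices, the unitarily invariant ensembles that exist for all $N$ are classified in \cite{OV}, and the invariant stable ensembles of fixed size in \cite{KZ}. Together with general moment inequalities for Gaussian polynomials \cite{CW}, these results point to some finite bound on the departure from $\|T\|_2$, but they do not give its value. Here we determine that value.

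We treat real, complex and quaternion matrices together. Let $\beta=1,2,4$ be the Dyson index and put $k=\beta/2$. Unitary matrices $U$ are taken over the corresponding field, and $\tr$ is the real part of the trace. A \textit{gauge} is a function with $\nu(T)>0$ for $T\ne0$ and
\[
\nu(sT)=|s|\,\nu(T)\quad(s\in\mathbb R),\qquad \nu(UTU^\dagger)=\nu(T).
\]
The triangle inequality is not required. We call $\nu$ \textit{admissible} at size $N$ if, for some nonconstant function $\Phi$,
\begin{equation}\label{C}
C(T)=\Phi(\nu(T))
\end{equation}
is a characteristic function on the traceless $N\times N$ matrices. Equivalently, $\tr(TX)$ has the law of $\nu(T)Y$, where $Y$ has characteristic function $\Phi(|s|)$. We say \textit{$p$-admissible} if $\Phi$ can be chosen so that $\E|Y|^q<\infty$ for all $0<q<p$. For $p=0$ this is no extra condition.

The \textit{anisotropy} of a gauge is
\begin{equation}\label{Delta}
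\Delta(\nu)=\sup\frac{\nu(T)}{\nu(T')},
\end{equation}
where $T,T'$ are traceless and $\|T\|_2=\|T'\|_2=1$. Thus Eq.~(\ref{MK}) has $\Delta=1$. The trace has to be excluded, because $\nu^2=\tr T^2+K(\tr T)^2$ belongs to a Gaussian ensemble for every $K>0$.

Our first result concerns a single size. \textit{Let $\Delta_N(p)$ be the supremum of $\Delta(\nu)$ over the gauges that are $p$-admissible at size $N$. For $0\le p\le1$,}
\begin{equation}\label{main}
\lim_{N\to\infty}\Delta_N(p)=D_k(p)\equiv\sqrt k\left[\frac{\Gamma(k)}{\Gamma(k+p/2)}\right]^{1/p}.
\end{equation}
At $p=0$ the right side means its limit $\sqrt k\,e^{-\psi(k)/2}$, with $\psi=\Gamma'/\Gamma$. The values at the two ends of the range are
\[
\begin{array}{c|ccc}
 &\beta=1&\beta=2&\beta=4\\ \hline
p=0&\sqrt2\,e^{\gamma/2}&e^{\gamma/2}&\sqrt2\,e^{(\gamma-1)/2}\\
p=1&\sqrt{\pi/2}&2/\sqrt\pi&4\sqrt2/(3\sqrt\pi)
\end{array}
\]

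In the setting of \cite{MK} the answer is exact. \textit{Let $\nu$ range over the gauges that are defined for all sizes, are unchanged by padding with zeros, and are $p$-admissible at every size with the same $\Phi$. Take the supremum in Eq.~(\ref{Delta}) over all sizes. Then the set of values of $\Delta(\nu)$ is}
\begin{equation}\label{range}
\begin{cases}
[\,1,\,D_k(0)\,) & \text{if } p=0,\\
[\,1,\,D_k(p)\,] & \text{if } 0<p\le1 .
\end{cases}
\end{equation}
The endpoint for $p>0$ is reached by a L\'evy ensemble with jumps of rank one.

Both results rest on an inequality for scalar random variables. Write $M_p(S)=(\E|S|^p)^{1/p}$ and $M_0(S)=\exp\E\ln|S|$. Let $g$ be standard normal, and let $Z,Z_1,Z_2,\ldots$ have density $x^{k-1}e^{-x}/\Gamma(k)$, all these variables being independent. Put $L=(Z_1-Z_2)/\sqrt{2k}$. \textit{For any $k>0$ and any real $a_1,\ldots,a_n$ with $\sum a_j^2=1$, the sum $S=k^{-1/2}\sum a_j(Z_j-k)$ satisfies}
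\begin{equation}\label{kh}
M_p(L)\le M_p(S)\le M_p(g),\qquad 0\le p\le1 .
\end{equation}
\textit{The upper bound holds for all $0\le p\le2$.} Both bounds are optimal, the upper one by the central limit theorem. The characteristic function of $L$ is $(1+s^2/2k)^{-k}$, so $L$ has the law of $g\sqrt{Z/k}$ and
\begin{equation}\label{ratio}
M_p(g)/M_p(L)=D_k(p).
\end{equation}

Two cases of Eq.~(\ref{kh}) are known. For $k=1$, the lower bound is contained in a theorem of Melbourne, Roysdon, Tang and Tkocz on centered log-concave variables \cite{MRTT}. When the $a_j$ come in opposite pairs, $S$ is a Gaussian mixture, and both bounds follow by the method of \cite{ENT}. We are not aware of an earlier proof in the remaining cases. Our proof moves a Fourier integral onto a curve where the characteristic function is real, a device used by Tang for sections of the simplex \cite{Tang}. We then control that curve by conformal mapping, using the classical fact that the logarithm of a polynomial with real roots maps a half plane onto a comb-shaped domain \cite{comb}. The part of this fact that we need is proved below.

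\textit{Proof of Eq.~(\ref{kh})}: It is enough to treat $0<p<2$, since $p=2$ is trivial and $p=0$ follows by a limit. We may assume $\sum a_j=0$. Indeed, appending $\ell$ coefficients equal to $-\sum a_j/\ell$ changes $S$ by a centered variable whose variance tends to zero as $\ell\to\infty$. Discard zero coefficients and rescale, so that
\[
R=\sum_{j=1}^na_jZ_j,\qquad \sum a_j=0,\qquad\sum a_j^2=2 .
\]
We must compare $R$ with $Z_1-Z_2$ and with $\sqrt{2k}\,g$. On the upper half plane $\mathbb C_+$ define, with principal branches,
\[
F(z)=\sum_j\ln(1-a_jz)=-z^2+O(z^3).
\]
The characteristic function of $R$ is $\varphi(s)=e^{-kF(is)}$, and it is analytic for $\re s>0$.

We first invert $F$ on the slit strip
\[
\Omega=\{w:|\im w|<\pi\}\setminus(-\infty,0].
\]
The polynomial $e^F$ has only real roots, hence so does its derivative, and $F'\neq0$ on $\mathbb C_+$. Next, no boundary value of $F$ lies in $\Omega$. As $z$ tends to infinity or to a root, $|\re F|\to\infty$. Let $z$ tend to any other real point $x$. If all factors $1-a_jx$ are positive, then $F(x)\le-x\sum a_j=0$. Otherwise the negative factors all have $a_j$ of the same sign as $x$, so $\im F$ tends to a nonzero multiple of $\pi$.

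Thus $F:F^{-1}(\Omega)\to\Omega$ is proper and locally conformal, and is therefore a covering. Since $\Omega$ is simply connected, each component of $F^{-1}(\Omega)$ is mapped bijectively onto $\Omega$. Near the origin $F=-\chi^2$, where $\chi(z)=z+O(z^2)$ is real on the real axis. So $F$ maps an upper half neighborhood of $0$ onto a slit disk in $\Omega$. Choosing the component that contains this neighborhood, we obtain an analytic map $h:\Omega\to\mathbb C_+$ with
\[
F(h(w))=w,\qquad h(w)\sim i\sqrt w\quad(w\to0).
\]
For $u>0$ put $s(u)=-ih(u)$. Then $\re s(u)>0$ and $\varphi(s(u))=e^{-ku}$.

The central estimate is
\begin{equation}\label{curve}
\frac1{\sqrt{e^u-1}}\le\re\frac1{s(u)}\le\frac1{|s(u)|}\le\frac1{\sqrt u}.
\end{equation}
The last inequality follows from $\ln x\le x-1$:
\begin{equation}\label{log}
\begin{split}
u&=\tfrac12\sum_j\ln|1-a_jh(u)|^2\\
&\le\tfrac12\sum_j\big(|1-a_jh(u)|^2-1\big)=|h(u)|^2 .
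\end{split}
\end{equation}
For the first, note that $\zeta\mapsto\ln(1-\zeta^{-2})$ maps $\mathbb C_+$ into $\Omega$. Hence
\[
P(\zeta)=-1/h\big(\ln(1-\zeta^{-2})\big)
\]
maps $\mathbb C_+$ into itself, and $P(iy)/(iy)\to1$ as $y\to\infty$. By the Herglotz representation, the positive harmonic function $\im P$ equals $\im\zeta$ plus the Poisson integral of a nonnegative measure. Therefore $\im P(iy)\ge y$. At $y=(e^u-1)^{-1/2}$ we have $P(iy)=i/s(u)$, which gives Eq.~(\ref{curve}).

Now $|x|^p$ is a positive multiple of $\int_0^\infty(1-\cos sx)s^{-1-p}ds$. Averaging and integrating by parts gives
\[
\E|R|^p=-c_p\re\int_0^\infty s^{-p}\varphi'(s)\,ds,
\]
where $c_p>0$ depends only on $p$. Uniformly in the right half plane, $\varphi'(s)$ is $O(|s|)$ at zero and $O(|s|^{-1-kn})$ at infinity. By Eq.~(\ref{curve}), the curve $s(u)$ runs from $0$ to $\infty$. Cauchy's theorem lets us move the integral onto it, with the result
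\begin{equation}\label{mom}
\E|R|^p=c_p\int_0^\infty\re\big[s(u)^{-p}\big]\,ke^{-ku}du .
\end{equation}
The same formula holds for $\sqrt{2k}\,g$ with $s(u)=\sqrt u$, and for $Z_1-Z_2$ with $s(u)=\sqrt{e^u-1}$.

The upper bound follows from $\re s^{-p}\le|s|^{-p}\le u^{-p/2}$. For $p\le1$, concavity of $\ln\cos\theta$ gives $\cos p\theta\ge\cos^p\theta$ when $|\theta|<\pi/2$. Hence
\[
\re s^{-p}\ge(\re s^{-1})^p\ge(e^u-1)^{-p/2},
\]
which gives the lower bound and establishes Eq.~(\ref{kh}).

To exclude the endpoint at $p=0$ in Eq.~(\ref{range}), we will need the cases of near equality. For fixed $k$, and along any sequence of sums $S$ with $\sum a_j=0$,
\begin{equation}\label{near}
\begin{split}
M_0(S)\to M_0(g)\ &\Longrightarrow\ |S|\to|g|\text{ in law},\\
M_0(S)\to M_0(L)\ &\Longrightarrow\ |S|\to|L|\text{ in law}.
\end{split}
\end{equation}

\textit{Proof of Eq.~(\ref{near})}: Divide Eq.~(\ref{mom}) by its Gaussian version and differentiate at $p=0^+$. The bounds in Eq.~(\ref{curve}) justify this and give
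\[
\ln\frac{M_0(g)}{M_0(S)}=\int_0^\infty\ln\frac{|s(u)|}{\sqrt u}\;ke^{-ku}du .
\]
We know that $\sqrt u\le|s(u)|\le\sqrt{e^u-1}$. So every subsequence has a further subsequence along which, for almost every $u$, $|s(u)|$ tends to $\sqrt u$ in the first case and to $\sqrt{e^u-1}$ in the second.

In the first case the gap in Eq.~(\ref{log}) tends to zero, so $\max_j|1-a_jh(u)|\to1$. This implies $\limsup\max_j|a_j|\le2/\sqrt u$ for arbitrarily large $u$, and the central limit theorem applies. In the second case Eq.~(\ref{curve}) forces $s(u)\to\sqrt{e^u-1}$. Dominated convergence in Eq.~(\ref{mom}) then gives $\E|S|^p\to\E|L|^p$ for all $0<p<2$. Since $\E S^2=1$, the laws are tight, and every limit of $|S|$ has the Mellin transform of $|L|$. Both implications follow.

We now pass from scalars to matrices. Let $T$ and $A$ be traceless $N\times N$ matrices with $\|T\|_2=\|A\|_2=1$ and eigenvalues $t_i$ and $\alpha_j$. With $U$ Haar distributed and $Z_{ij}$ independent copies of $Z$, define
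\begin{align*}
W_{T,A}&=\sqrt k\,N\tr(TUAU^\dagger),\\
S_{T,A}&=k^{-1/2}\sum_{i,j}t_i\alpha_jZ_{ij}.
\end{align*}
The second variable is a sum of the kind in Eq.~(\ref{kh}), with coefficients adding to zero. We claim that for $0\le q\le1$,
\begin{equation}\label{transfer}
\lim_{N\to\infty}\ \sup_{T,A}\big|M_q(W_{T,A})-M_q(S_{T,A})\big|=0 .
\end{equation}
Gaussian approximations to $W_{T,A}$ are studied in \cite{MM}. Here we need all spectra, including those with non-Gaussian limits.

\textit{Proof of Eq.~(\ref{transfer})}: Take $T$ and $A$ diagonal. Let $G$ be an $N\times N$ matrix whose entries are independent with density proportional to $e^{-|x|^2}$. Then $\tr(TGAG^\dagger)$ has the law of $\sqrt k\,S_{T,A}$. We use the following standard identities for the zonal polynomials $C_\lambda$ of the three fields \cite{zonal}, where $\lambda$ is a partition of $m\le N$:
\begin{gather*}
\E\,[\tr(TUAU^\dagger)]^m=\sum_\lambda\frac{C_\lambda(T)C_\lambda(A)}{C_\lambda(I_N)},\\
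\E\,C_\lambda(GAG^\dagger)=[kN]_\lambda C_\lambda(A),\\
C_\lambda(I_N)=b_\lambda[kN]_\lambda .
\end{gather*}
Here $[x]_\lambda=\prod_{(i,j)\in\lambda}(x-k(i-1)+j-1)$, and $b_\lambda>0$ does not depend on $N$. Since $GAG^\dagger$ is invariant in law, these identities give
\begin{align*}
\E S_{T,A}^m&=k^{-m/2}\sum_\lambda \frac{C_\lambda(T)C_\lambda(A)}{b_\lambda},\\
\E W_{T,A}^m&=k^{-m/2}\sum_\lambda \frac{(kN)^m}{[kN]_\lambda}\,\frac{C_\lambda(T)C_\lambda(A)}{b_\lambda}.
\end{align*}
Each $C_\lambda(T)$ is a fixed polynomial in the traces $\tr T^j$, all of which lie in $[-1,1]$, and likewise for $A$. So for each $m$ the two moments differ by $O(1/N)$, uniformly in $T$ and $A$.

Also $\E e^{xS_{T,A}}\le e^{x^2}$ for $|x|\le\sqrt k/2$. Hence the laws of $S_{T,A}$ are tight, and their limits are determined by their moments. Every sequence of pairs $(T,A)$ with $N\to\infty$ therefore has a subsequence along which $W_{T,A}$ and $S_{T,A}$ converge to the \textit{same law}. As the second moments are bounded, Eq.~(\ref{transfer}) follows for $q>0$.

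For $q=0$ we must also control small values. We show that
\begin{equation}\label{decay}
|\E\,e^{isW_{T,A}}|\le K|s|^{-1/4},
\end{equation}
where from now on $K$ and $c$ denote positive constants depending only on $\beta$. Order the $t_i$ decreasingly. For $l\le N/2$ put $l'=N+1-l$ and $d_l=t_l-t_{l'}$. If $t_*$ is a median of the $t_i$, then
\[
\sum_l d_l^2\ge\sum_i(t_i-t_*)^2\ge\sum_i t_i^2=1 .
\]
The law of $B=UAU^\dagger$ is unchanged when we conjugate by independent $2\times2$ Haar matrices in the planes $(l,l')$. Given $B$, this turns $\tr(TB)$ into a constant plus $\sum_l d_lr_l\theta_l$. Here $r_l\ge|B_{ll'}|$ is half the eigenvalue gap of the $(l,l')$ block, and the $\theta_l$ are first coordinates of independent uniform unit vectors in $\mathbb R^{\beta+1}$.

The function $|\E e^{ix\theta_l}|$ decreases quadratically at $0$, is less than $1$ elsewhere, and is $O(|x|^{-1/2})$ at infinity. It is thus at most $(1+cx^2)^{-1/4}$. Multiplying these bounds and using Jensen's inequality, we get
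\begin{align*}
|\E\,e^{is\tr(TB)}|&\le\E\Big(cs^2\sum_l d_l^2|B_{ll'}|^2\Big)^{-1/8}\\
&\le K|s|^{-1/4}\,\E|B_{12}|^{-1/4}.
\end{align*}
Now $B_{12}=v^\dagger Av'$ for a uniform orthonormal pair $v,v'$. Given $v$, its modulus has the law of $\sigma|w_1|$, where $w$ is a uniform unit vector in dimension $N-1$ and
\[
\sigma^2=|Av|^2-(v^\dagger Av)^2=\sum_{i<j}(\alpha_i-\alpha_j)^2|v_i|^2|v_j|^2 .
\]
The weights $(\alpha_i-\alpha_j)^2$ add up to $N$. The beta distribution of $|v_1|^2$ gives $\E|v_1|^{-1/2}\le KN^{1/4}$. By the Jensen and Cauchy--Schwarz inequalities,
\[
\E\sigma^{-1/4}\le N^{-1/8}\,\E(|v_1||v_2|)^{-1/4}\le KN^{1/8}.
\]
Likewise $\E|w_1|^{-1/4}\le KN^{1/8}$. So $\E|B_{12}|^{-1/4}\le KN^{1/4}$, and Eq.~(\ref{decay}) follows.

The same decay holds for $S_{T,A}$, whose characteristic function has modulus at most $(1+s^2/k)^{-k/2}$. Esseen's inequality,
\[
\Pr(|W|\le\epsilon)\le K\epsilon\int_0^{1/\epsilon}|\E e^{isW}|\,ds,
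\]
now bounds the probability of $[-\epsilon,\epsilon]$ by $K\epsilon^{1/4}$ for both variables. The logarithms of their moduli are therefore uniformly integrable, and Eq.~(\ref{transfer}) holds for $q=0$ as well.

\textit{Proof of Eq.~(\ref{main})}: Let $X$ be the traceless random matrix with characteristic function (\ref{C}). Its law is invariant, so we may write
\[
X=\sqrt k\,N\rho\;UAU^\dagger,\qquad \rho\ge0,\quad\|A\|_2=1,
\]
with $U$ Haar distributed and independent of $(\rho,A)$. For traceless $T$ with $\|T\|_2=1$,
\begin{equation}\label{law}
\rho\,W_{T,A}\ \text{ has the law of }\ \nu(T)\,Y .
\end{equation}
By the small-value bound just proved, $W_{T,A}\ne0$ almost surely. Since $\Phi$ is nonconstant, we can condition on $\rho>0$ and on $Y\neq0$, and Eq.~(\ref{law}) is preserved. We do so from now on. Below, $M_q(W_{T,A})$ refers to the average over $U$ at fixed $A$.

Suppose first that $p>0$, and fix $0<q<p$. Taking moments in Eq.~(\ref{law}) gives
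\[
\left[\frac{\nu(T)}{\nu(T')}\right]^q=\frac{\E\,[\rho^qM_q(W_{T,A})^q]}{\E\,[\rho^qM_q(W_{T',A})^q]} .
\]
Eqs.~(\ref{kh}), (\ref{ratio}) and (\ref{transfer}) yield $\limsup\Delta_N(p)\le D_k(q)$, and we let $q\uparrow p$.

For $p=0$ even $\ln\rho$ may fail to be integrable. Put
\[
V=\ln\frac{|\rho W_{T,A}|}{\nu(T)},\qquad V'=\ln\frac{|\rho W_{T',A}|}{\nu(T')}.
\]
These two variables have the same law. Their difference is integrable, because $\rho$ cancels. If $\tau_n$ denotes truncation to $[-n,n]$, then $\tau_n(V)-\tau_n(V')$ has mean zero and is dominated by $|V-V'|$. Hence $\E(V-V')=0$, that is,
\begin{equation}\label{L0}
\ln\frac{\nu(T)}{\nu(T')}=\E\,\ln\frac{M_0(W_{T,A})}{M_0(W_{T',A})}.
\end{equation}
This is the form that Koldobsky's theorem \cite{Kol} takes for invariant ensembles. Eqs.~(\ref{kh}), (\ref{ratio}) and (\ref{transfer}) now give $\limsup\Delta_N(0)\le D_k(0)$.

For the reverse inequality, let $\xi$ be a column of $G$. For $0<p\le1$ define
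\begin{equation}\label{levy}
\nu_p(T)=M_p(\xi^\dagger T\xi),\qquad C(T)=e^{-\nu_p(T)^p}.
\end{equation}
This $C$ is continuous and is a pointwise limit of products of functions $\exp(-|\tr TB|^p)$ with fixed matrices $B$. So it is a characteristic function for every $N$. It is the symmetric stable case of the matrix models of Benaych-Georges and Cabanal-Duvillard \cite{BG}. Here $Y$ is $p$-stable and has all moments of order below $p$.

The variable $\xi^\dagger T\xi$ has the law of $\sum t_iZ_i$. For $T=\mathrm{diag}(1,-1,0,\ldots)/\sqrt2$ we get $\nu_p=\sqrt k\,M_p(L)$. For $T$ with $\lfloor N/2\rfloor$ pairs of eigenvalues $\pm(2\lfloor N/2\rfloor)^{-1/2}$, the central limit theorem gives $\nu_p\to\sqrt k\,M_p(g)$. Thus $\liminf\Delta_N(p)\ge D_k(p)$. Finally, $\Delta_N(0)\ge\Delta_N(p)$ for every $p>0$, and letting $p\downarrow0$ settles the last case of Eq.~(\ref{main}).

\textit{Proof of Eq.~(\ref{range})}: For a gauge defined at all sizes, the anisotropy at size $N$ is nondecreasing in $N$ and is at most $\Delta_N(p)$. Hence $\Delta(\nu)\le D_k(p)$. For $0<p\le1$ and $0\le\theta\le1$, define $\nu$ by
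\[
\nu(T)^p=(1-\theta)\|T\|_2^p+\theta\,\nu_p(T)^p .
\]
Then $e^{-\nu^p}$ is a product of two characteristic functions, so $\nu$ is $p$-admissible at every size. By Eq.~(\ref{kh}) and its sharpness,
\[
\Delta(\nu)^p=\frac{1-\theta+\theta k^{p/2}M_p(g)^p}{1-\theta+\theta k^{p/2}M_p(L)^p}.
\]
So $\Delta(\nu)$ takes every value in $[1,D_k(p)]$. Letting $p\downarrow0$ gives every value in $[1,D_k(0))$.

It remains to exclude $\Delta(\nu)=D_k(0)$. Suppose that traceless unit matrices $T_N,T_N'$ of size $N$ satisfy $\nu(T_N)/\nu(T_N')\to D_k(0)$. Let $(\rho_N,A_N)$ be as in Eq.~(\ref{law}). The law of $Y$ does not depend on $N$. In Eq.~(\ref{L0}), the numerator on the right is at most $M_0(g)+o(1)$ and the denominator is at least $M_0(L)-o(1)$, uniformly in $A_N$. Both must therefore converge in probability to these extreme values.

Now apply Eqs.~(\ref{transfer}) and (\ref{near}), and recall that $W$ and $S$ have the same subsequential limit laws. The conditional laws of $|W_{T_N,A_N}|$ and $|W_{T_N',A_N}|$, given $(\rho_N,A_N)$, then converge in probability to those of $|g|$ and $|L|$. For real $t$, Eq.~(\ref{law}) gives both
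\begin{align*}
\big|\E|Y|^{it}\big|&=\big|\E\rho_N^{it}\big|\,\big|\E|g|^{it}\big|+o(1),\\
\big|\E|Y|^{it}\big|&=\big|\E\rho_N^{it}\big|\,\big|\E|g|^{it}\big|\,\big|\E Z^{it/2}\big|+o(1).
\end{align*}
Since $|\E Z^{it/2}|<1$ for $t\ne0$, we conclude that $\E|Y|^{it}=0$ for all $t\neq0$. This contradicts continuity at $t=0$, and Eq.~(\ref{range}) is proved.

As a first application, consider a gauge that depends only on the absolute values of the eigenvalues, as the usual matrix norms do. Assume that it is unchanged by padding, and that Eq.~(\ref{C}) is a characteristic function on \textit{all} self-adjoint matrices of every size, with $\Phi$ nonconstant and with the moment condition of order $p\in[0,1]$. Then the bound $D_k(p)$ holds without the restriction to zero trace.

To see this, fix $T$. Let $B_n$ have $2n$ diagonal entries equal to $-\tr T/(2n)$, placed outside the block occupied by $T$. Changing half of their signs gives a traceless matrix whose norm $\|\cdot\|_2$ tends to zero, so $\nu(B_n)\to0$ by Eq.~(\ref{range}). The general inequality
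\[
|C(sT+sB_n)-C(sT)|^2\le2\,[1-\re C(sB_n)]
\]
shows that $\nu(T+B_n)Y\to\nu(T)Y$ in law, whence $\nu(T+B_n)\to\nu(T)$. Since $T+B_n$ is traceless and $\|T+B_n\|_2\to\|T\|_2$, the bound passes to $T$.

The constant is optimal in this class too. Take $\nu(T)=M_p(|T\xi|)$ with $p>0$, for which $e^{-\nu^p}$ is a characteristic function by the argument used for Eq.~(\ref{levy}). This gauge equals $M_p(\sqrt Z)$ on a projection of rank one, and tends to $\sqrt k$ on $I_N/\sqrt N$. The ratio is $D_k(p)$, which tends to $D_k(0)$ as $p\downarrow0$. As an illustration of the bound, for $\beta=2$ and $a>-1$, a nonconstant function of $(\tr T^2)^2+a\tr T^4$ can be a characteristic function for all $N$ only if $|\ln(1+a)|\le2\gamma$.

As a second application, take $k=1/2$ and $p=1$ in Eq.~(\ref{kh}). After diagonalization, every real quadratic form $Q$ in finitely many centered Gaussian variables satisfies
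\[
\frac2\pi\sqrt{\operatorname{Var}Q}\le\E|Q-\E Q|\le\sqrt{\frac2\pi}\,\sqrt{\operatorname{Var}Q}.
\]
The left side is attained by the product of two independent normal variables, and the right side is approached by long sums of squares.

To conclude, we have measured how much the assumption behind Eq.~(\ref{MK}) can be relaxed while all observables $\tr(TX)$ keep a common shape. For unitary RMEs that exist at every size, the widths of normalized traceless observables can differ by any factor below $e^{\gamma/2}$, and never by that factor or more. If all moments of order below $p\le1$ are finite, the limit drops to $\Gamma(1+p/2)^{-1/p}$, which is attained for $p>0$. Two questions remain open. For $1<p<2$ we obtain only the bound $D_k(1)$, and we do not know the optimal constant. At a fixed size Eq.~(\ref{main}) is asymptotic, and we do not know whether $\Delta_N(p)\le D_k(p)$ for every $N$.

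\end{document}
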